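# Take Your Time: Discrepancy Bounds for Online Queries in Differential Privacy

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how accurately a differentially private algorithm can answer a stream of $k$ counting queries over an infinite data universe. Independent noise gives error about $\sqrt k$. Bun, Steinke and Ullman obtained polylogarithmic error for thresholds on the real line. They also constructed queries that are easy in a batch, but for which independent noise is essentially optimal online.

We show that every family of finite VC dimension admits a polynomial improvement over independent noise. If the family has shatter function $O(m^d)$, then $k$ online queries can be answered with error $\tilde O(k^{1/2-1/(2d)})$. This is the classical discrepancy bound, and it does not depend on the size of the universe. For semialgebraic families it holds even when the queries are chosen adaptively. For halfspaces in $\mathbb R^d$ and datasets of at least $k$ rows, it is optimal up to logarithmic factors in the offline, online and adaptive models alike.

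In particular, no single family of counting queries separates the offline and online models exponentially at constant accuracy. We show that a single family of real-valued queries does.

## 1 Introduction

A differentially private algorithm [DMNS06] must answer questions about a dataset while hiding the contribution of each row. The most basic questions are *counting queries*, which ask how many rows satisfy a predicate. Any $k$ such queries can be answered with additive error $\tilde O(\sqrt k)$. Structured queries can be answered much more accurately, because the algorithm can share work between similar queries.

Can it still share work when it has not seen the queries in advance? Bun, Steinke and Ullman [BSU17] distinguish three models:

- *Offline:* the algorithm receives all $k$ queries before answering any.
- *Online:* the sequence is fixed beforehand, but each answer is due before the next query is shown.
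- *Adaptive:* each query may also depend on the earlier answers.

Over a finite universe $X$ the picture is now fairly clear. Nikolov, Tang and Ullman [NTU26] match the best offline factorization mechanism online, and Nikolov and Tang [NT26] do so adaptively. Both lose factors polynomial in $\log|X|$, so neither applies to real-valued data. Offline, an infinite universe is harmless, since rows that agree on all $k$ queries can be identified. Online, every new query may separate rows that looked identical until then.

The paper [BSU17] exhibits two very different outcomes. Its *prefix queries* are exponentially harder online than offline. Its algorithm for *thresholds* on $[0,1]$, on the other hand, has error $O(\log k)+\operatorname{polylog}(n)$ on $n$ rows, even against adaptive queries. The $\log k$ term is necessary [CLN+24]. Those authors asked how natural families behave. To our knowledge, the literature contains no online algorithm that improves polynomially on $\sqrt k$ even for halfplanes in $\mathbb R^2$.

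Two results come closest. Muthukrishnan and Nikolov [MN12] attain discrepancy bounds for range counting offline, over a public finite set of points. Yan [Yan26] gives private *predictors* for exponentially many queries, online for VC classes and adaptively for halfspaces. A predictor outputs labels that are accurate on average over a distribution, and does not estimate counts.

In this work we attain the discrepancy bound online, over any universe.

### 1.1 Our Results

A family $Q$ has *shatter exponent* $d\ge1$ if its queries induce $O(m^d)$ distinct subsets on any $m$ points. Thresholds have exponent $1$, halfspaces in $\mathbb R^d$ have exponent $d$, and every family of finite VC dimension has some exponent. Errors are measured in rows. The following statements suppress the privacy parameters, factors polylogarithmic in $nk$, and constants that depend on $Q$.

**Theorem 1.1 (Informal).** *Let $Q$ be a family of counting queries with shatter exponent $d$ on an arbitrary universe. There is a differentially private algorithm that answers $k$ online queries from $Q$ on $n$ rows with maximum error*
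$$\tilde O\Big(\min\Big\{k^{\frac12-\frac1{2d}},\ n^{\frac{d-1}{d+1}}\Big\}\Big).$$

For $d=1$ the error is polylogarithmic. Thus the behavior of thresholds extends to every family with a linear shatter function, whether or not the universe is ordered. For geometric families we can also handle adaptivity.

**Theorem 1.2 (Informal).**

1. *If $Q$ is semialgebraic, the same error is achievable for adaptive queries.*
2. *For halfspaces in $\mathbb R^d$ and $n\ge k$, every differentially private algorithm has error $\tilde\Omega(k^{1/2-1/(2d)})$, even offline.*

For example, the optimal error for $k\le n$ halfplane queries on real data is $\tilde\Theta(k^{1/4})$ in all three models. Theorem 1.1 also yields a dichotomy.

**Corollary 1.3 (Informal).** *For every fixed family $Q$ of counting queries, exactly one of the following holds.*

1. *Online queries can be answered with error $\tilde O(k^{1/2-c})$ for some $c>0$, and $n=\operatorname{polylog}(k)$ rows suffice for error $n/100$.*
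2. *Error $n/100$ requires $n=\tilde\Omega(\sqrt k)$ rows, even offline.*

The formal separation in [BSU17] uses a family whose VC dimension grows with $n$. Corollary 1.3 shows that this is unavoidable. The corollary depends on the queries being Boolean.

**Theorem 1.4 (Informal).** *For every $c>0$ there is one family of $[0,1]$-valued queries such that, for all large $n$ and with error $n/100$, a private algorithm can answer $2^{\Omega(n^{1/3})}$ offline queries, but none can answer $n^{2+c}$ online queries.*

Three questions remain open here. When $k\gg n$, our bound for halfspaces exceeds the lower bound $\tilde\Omega(n^{1/2-1/(2d)})$. Some families, such as axis-parallel boxes, have offline error far below their shatter bound, and we do not match the offline error family by family. Finally, our adaptive guarantee covers only semialgebraic families.

### 1.2 Techniques

**Measuring differences.** Suppose we know the answer to a query $p$ that differs from the new query $q$ on few rows. Then it suffices to measure $q-p$, which spends the privacy of those rows only. By a packing bound, nearest-neighbor differences use an average row about $k^{1-1/d}$ times. This suggests noise $k^{1/2-1/(2d)}$, in the spirit of the offline algorithm of [MN12].

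The difficulty is to *find* $p$. Distances between queries depend on the private data, and paying for $k$ searches can exhaust the budget of every row. We need a nearest-neighbor structure in which searching is free and only changes to the structure cost privacy.

**Searching for free.** The threshold algorithm of [BSU17] rests on the *online interior point problem*. We extend that problem to general families and solve it with two tie-breaking ideas of Yan [Yan26]. This yields coarse counts on any publicly described set of rows. Their error is an inverse polylogarithmic fraction of the size of the set, which on the whole dataset is far too large.

The main step is to apply coarse counting to the rows on which two nearby stored queries $p,p'$ disagree. The difference $\operatorname{dist}(q,p')-\operatorname{dist}(q,p)$ depends only on those rows, so we learn it to a small fraction of $\operatorname{dist}(p,p')$. There can be quadratically many nearby pairs, which is too many. We therefore keep only the edges of a sparse spanner [ADD+93] at each scale, and add estimates along short paths. A search descends through the scales, as in a navigating net [KL04].

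**Overused rows.** The packing bound controls only the average row. We evict a row once it has been used too often, and pass it to another copy of the algorithm. Related passages from average to worst case appear in [MN12, NTU26]. The privacy analysis charges individual rows for rare outcomes, following [KMS21, CL23].

**Real-valued queries.** The prefix queries of [BSU17] recognize each row's past exactly, which makes their VC dimension large. We instead recognize the common past of all rows approximately, through an $\ell_p$ distance. Small perturbations of the rows go unnoticed by this check, but still support a fingerprinting attack.

## 2 Preliminaries

### 2.1 Datasets, Queries and Privacy

A dataset $S$ is a multiset of at most $n$ rows from a universe $X$. Two datasets are *adjacent* if one is obtained from the other by adding a row. An interactive algorithm is $(\varepsilon,\delta)$-*differentially private* if, for every adversary, the laws $P,P'$ of the interaction on any two adjacent datasets satisfy $P(E)\le e^\varepsilon P'(E)+\delta$ for all events $E$. This implies $(2\varepsilon,(1+e^\varepsilon)\delta)$-privacy under replacement of a row.

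A counting query is a map $q:X\to\{0,1\}$, and $q(S)=\sum_{z\in S}q(z)$. We write $\operatorname{dist}_S(p,q)$ for the number of rows on which $p$ and $q$ differ, and
$$S_{p,p'}=\{z\in S: p(z)=1,\ p'(z)=0\}.$$

Throughout, $n,k\ge2$ and $\varepsilon,\delta,\beta\in(0,1]$, where $\beta$ is the failure probability. The notation $\tilde O$ hides a factor $C\log^C(nk/\varepsilon\delta\beta)$, where $C$ depends only on $Q$.

### 2.2 Families of Queries

Adding the zero query to $Q$ does not change its shatter exponent. A family with a shatter exponent has finite VC dimension. Hence there are constants $m_0$ and $v$ with the following properties [VC71, Ass83].

- For every nonempty $S$ there is $y\in X^{m_0}$ with $\big|q(y)/m_0-q(S)/|S|\big|\le1/4$ for all $q\in Q$.
- The points of $X$ give at most $(k+1)^v$ distinct vectors of values on any $k$ queries.

We call $Q$ *semialgebraic* if $X$ is a subset of a Euclidean space and every query has the form $\Phi(P_1\ge0,\dots,P_s\ge0)$. Here $s$ and the Boolean function $\Phi$ are fixed, and the $P_i$ are real polynomials of bounded degree. After each row is replaced by its vector of monomials, the $s$ conditions become closed halfspaces in some fixed $\mathbb R^D$.

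The next bound goes back to Dudley [Dud78].

**Lemma 2.1 (Packing).** *Let $P\subseteq Q\cup\{0\}$ with $2\le|P|\le k+1$. If the members of $P$ have pairwise distance at least $\Delta>0$ on a dataset of $m$ rows, then $|P|=\tilde O((m/\Delta)^d)$.*

*Proof.* Necessarily $m\ge\Delta$. Sample $\lceil2(m/\Delta)\ln(k+2)\rceil$ rows independently. A given pair agrees on the whole sample with probability at most $(k+2)^{-2}$. So some sample distinguishes all members of $P$, and we apply the shatter bound to it. ∎

### 2.3 Steps and Hits

Our algorithms read the data only through *steps*. A step evaluates a function $g$ that changes by at most $1$ between adjacent datasets, and adds fresh Laplace noise $\nu$ of scale $\sigma$. There are three kinds of step, and certain outcomes are called *hits*.

- A *noisy count* releases $g+\nu$. It is always a hit.
- A *test* of whether $g\ge t$ reveals only whether $g+\nu\ge t$. The positive outcome is a hit. Tests of $g\le t$ are symmetric.
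- A *comparison* returns "left" if $g+\nu<-\sigma$, "right" if $g+\nu>\sigma$, and "tie" otherwise. A tie is a hit. This is a version of the BetweenThresholds algorithm of [BSU17].

The *history* consists of the queries, the outcomes of the steps, and any fair coins the algorithm tosses. It determines the next step and all answers. Given a pair of adjacent datasets, a step is *relevant* if its function $g$ differs on the two.

**Lemma 2.2 (Charging).** *Let $\Lambda\ge1$. Suppose the number of steps is bounded and, for every adjacent pair and every history, at most $\Lambda$ relevant steps are hits. If $\sigma\ge12\sqrt\Lambda\,\ln(e/\delta)/\varepsilon$, then the algorithm is $(\varepsilon,\delta)$-differentially private against adaptive adversaries.*

This is a form of the target-charging theorem of Cohen and Lyu [CL23]; see also [KMS21]. Appendix A contains a proof.

In the accuracy arguments, $\tau\ge\sigma$ denotes a bound on the absolute value of every noise variable. We treat two settings together:

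- **(O)** $Q$ has shatter exponent $d$, and the queries are online.
- **(A)** $Q$ is also semialgebraic, and the queries are adaptive.

## 3 Interior Points and Coarse Counts

### 3.1 The Online Interior Point Problem

Call a bit $a$ a *$\rho$-interior answer* to $q$ on $S$ if $q(z)=a$ for more than $\rho|S|$ rows. For thresholds and $\rho=0$, producing such answers is the online interior point problem of [BSU17].

**Lemma 3.1.** *Consider either $k$ online queries from a family of finite VC dimension, or $k$ adaptive halfspace queries in $\mathbb R^D$. There is a constant $\rho\in(0,1)$ such that, for every $\beta'\in(0,1)$, some algorithm has the following properties with $b=O(\log(k/\beta'))$.*

1. *It makes at most one step per query and has at most $b$ hits.*
2. *Outside a failure event of probability at most $\beta'$, if all noise is bounded by $\tau$ and $|S|\ge3(b+1)\tau/\rho$, then every answer is $\rho$-interior.*

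*Proof.* For a rule $f:Q\to\{0,1\}$, define
$$\operatorname{dep}(f)=\min_{q\in Q}\big|\{z\in S:q(z)=f(q)\}\big|.$$
For a set $A$ of rules, let $\operatorname{dep}(A)$ be the largest depth in $A$, with $\operatorname{dep}(\emptyset)=0$. Adding a row increases $\operatorname{dep}(A)$ by $0$ or $1$.

The algorithm maintains a set $A$ determined by the history, initially with $\operatorname{dep}(A)\ge2\rho|S|$. On query $q$ it forms $A_a=\{f\in A:f(q)=a\}$ and makes a comparison on $\operatorname{dep}(A_1)-\operatorname{dep}(A_0)$. It answers $1$ on "right" and $0$ otherwise. On a tie it also shrinks $A$ as described below. After $b$ ties it stops reading the data.

With bounded noise, the side that it answers has depth at least $\operatorname{dep}(A)-2\tau$, and on a tie both sides do. We will shrink $A$ so that its depth drops by at most $2\tau$. Until the algorithm stops, each answer therefore agrees with a rule of depth at least $2\rho|S|-2(b+1)\tau>\rho|S|$. Such an answer is $\rho$-interior. It remains to define $A$ and show that fewer than $b$ ties occur. Both ways of shrinking are adapted from [Yan26].

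*Online queries.* Let $A$ start as the set of majority votes of $m_0$ points of $X$. Then $\operatorname{dep}(A)\ge|S|/4$, so we take $\rho=1/8$. On a tie, toss a fair coin $a$ and replace $A$ by $A_a$.

Let $N_i$ be the number of distinct restrictions of rules in $A$ to the fixed sequence $q_1,\dots,q_k$ after $i$ ties. Set $N_i=0$ if there are fewer than $i$ ties. The two sides of a tie partition these restrictions, so $\mathbb E[N_i]\le2^{-i}(k+1)^{vm_0}$. Choose $b$ so that $\mathbb E[N_b]\le\beta'$, and let the failure event be $N_b\ge1$. If $b$ ties occur with bounded noise, then $A$ still has positive depth, so the failure event occurs.

*Adaptive halfspaces.* Identify $y\in\mathbb R^D$ with the rule $q\mapsto q(y)$, and start with $A=\mathbb R^D$. The centerpoint theorem gives $\operatorname{dep}(A)\ge|S|/(D+1)$, so we take $\rho=1/(2D+2)$. On a tie, intersect the affine space $A$ with the hyperplane bounding $q$.

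The points of depth at least $t$ form a convex set, since they are the points that avoid every side of a query containing fewer than $t$ rows. On a tie, $A$ has a point of depth at least $\operatorname{dep}(A)-2\tau>0$ on each side of $q$. The segment between them meets the hyperplane in a point of at least that depth. Moreover, $A$ is not contained in the hyperplane, so its dimension drops. There are at most $D$ ties, and we take $b=D+1$. ∎

We call an execution *typical* if all noise is bounded by $\tau$ and no copy of this algorithm suffers its failure event. We will always have $\log(1/\beta')=\tilde O(1)$.

### 3.2 From Interior Points to Coarse Counts

**Lemma 3.2 (Coarse counter).** *Consider setting (O) or (A), and let $M\ge\gamma>0$ with $M/\gamma=\tilde O(1)$. There is an algorithm that always makes $\tilde O(k)$ steps, has $\tilde O(1)$ hits, and starts $\tilde O(1)$ interior point algorithms. If $|S|\le M$ and $\gamma\ge C_1\tau$ for a suitable $C_1=\tilde O(1)$, then in a typical execution it answers every query on $S$ with error at most $\gamma$.*

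*Proof.* Put $s=1$ in setting (O), and let $\theta=\gamma/(6s)$. Choose $C_1$ so that $\theta\ge6(b+1)\tau/\rho$. We first describe a routine for the query streams covered by Lemma 3.1. It replaces each query by a nearby member of a short list $P$, which is initially empty.

> **Figure 1: Locate$(q)$**
>
> 1. Give $q$ to every running interior point algorithm. If the one for the pair $(p,p')$ answers $1$, reject $p'$ for this query. Otherwise reject $p$.
> 2. If some member of $P$ is not rejected, let $p$ be the first one, and test whether $\operatorname{dist}_S(q,p)\ge4\theta$. If there is no hit, return $p$.
> 3. Otherwise add $q$ to $P$. For each new ordered pair $(p,p')$ of distinct members, release a noisy count of $S_{p,p'}$. If it is at least $\theta$, start an interior point algorithm on $S_{p,p'}$. Return $q$.

In a typical execution the returned query is within $4\theta+\tau\le5\theta$ of $q$. Every interior point algorithm has at least $\theta/2$ rows, so its answers are $\rho$-interior.

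Suppose some $p^*\in P$ is within $\rho\theta/2$ of $q$. Then every interior point algorithm for a pair involving $p^*$ outputs the value that $p^*$ takes on its rows. So $p^*$ is not rejected. For any other unrejected $p$, neither $(p,p^*)$ nor $(p^*,p)$ has a running algorithm, and therefore
$$\operatorname{dist}_S(q,p)\le\rho\theta/2+2(\theta+\tau)\le3\theta.$$
The test in Step 2 has no hit, and $q$ is not added.

The members of $P$ are thus pairwise more than $\rho\theta/2$ apart. Lemma 2.1 gives $|P|\le R$ for some $R=\tilde O(1)$. We stop the routine if the list would exceed $R$, so it has $O(R^2b)$ hits in every execution.

In setting (O), answer $q$ with a noisy count of its representative, computed once per representative. In setting (A), run a separate copy of Locate for each of the $s$ halfspaces, and apply $\Phi$ to the representatives. At most $R^s$ queries arise in this way, and we release one noisy count for each. The error is at most $5s\theta+\tau\le\gamma$. ∎

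## 4 Attaining the Discrepancy Bound

We now prove our main theorem, which contains Theorem 1.1 and the first part of Theorem 1.2.

**Theorem 4.1.** *In each of the settings (O) and (A), there is an $(\varepsilon,\delta)$-differentially private algorithm that, with probability at least $1-\beta$, answers all $k$ queries with error*
$$\tilde O\Big(\frac1\varepsilon\min\Big\{k^{\frac12-\frac1{2d}},\ (\varepsilon n)^{\frac{d-1}{d+1}}\Big\}\Big).$$

If $\varepsilon n<1$, answering $0$ meets the bound, so assume $\varepsilon n\ge1$. Define
$$\kappa=\min\big\{k^{1-1/d},\ (\varepsilon n)^{2(d-1)/(d+1)}\big\},\qquad h=2\lceil\log_2(k+1)\rceil,\qquad u=\lfloor\log_2k\rfloor+1.$$
The target error is $\tilde O(\sqrt\kappa/\varepsilon)$. The algorithm uses an integer cap $\lambda$ and a smallest radius $\Delta_*\ge\sqrt\kappa/\varepsilon$, both fixed below. We may assume $n\ge2\Delta_*$, since otherwise we again answer $0$.

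### 4.1 An Algorithm That Evicts Rows

We first give an algorithm that may *evict* some of its input rows. It has to count only the rows that remain *active*. Let $Y$ be the current set of active rows, and write $\operatorname{dist}$ for $\operatorname{dist}_Y$.

Let $\Delta_j=n/2^j$ for $0\le j\le J$, where $J$ is chosen so that $\Delta_*\le\Delta_J<2\Delta_*$. Put $\gamma_j=\Delta_j/(96h)$. For each level $1\le j\le J$ we maintain a graph $G_j$ whose vertex set $V_j$ consists of queries. These sets are nested, $V_1\subseteq\dots\subseteq V_J$, and each starts as $\{0\}$.

The graphs change only at *events*, and rows are evicted only at events. The algorithm stops reading the data if it reaches $T=2000hk\lceil\log_2n\rceil$ events.

Each edge $\{p,p'\}$ of $G_j$ holds two *snapshots*. These are the sets $Y_{p,p'}$ and $Y_{p',p}$ as they were when the snapshots were taken. On each snapshot we run two procedures.

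- A *coarse counter*, with $M=5\Delta_j$ and $\gamma=\gamma_j$. It receives the current query and each later query once.
- A *running count* of the snapshot's active rows, using the binary tree mechanism [DNPR10, CSS11]. We release a noisy initial size. At the end of each dyadic interval of events, we release a noisy count of the snapshot's rows evicted in that interval. The running count is the noisy initial size minus the counts for a dyadic decomposition of the elapsed events.

A row affects at most $2+\log_2T$ of the noisy counts behind a running count. With bounded noise, a running count has error at most $\tau'=(2+\log_2T)\tau$. We will choose $\Delta_*$ so that
$$\gamma_J\ge\max\{4\tau',\,C_1\tau\}.\tag{1}$$

For the current query $q$, let $\varphi(S)=2q(S)-|S|$. Checking one row at a time gives
$$\operatorname{dist}(q,p')-\operatorname{dist}(q,p)=\varphi(Y_{p,p'})-\varphi(Y_{p',p}).\tag{2}$$
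We estimate each term on the right by twice the coarse counter's answer minus the running count. This gives an *edge estimate* of the left side.

> **Figure 2: Answering a query $q$**
>
> 1. *Link.* For each level $j$ and each pair $p,p'\in V_j$ not joined by a path of at most $h$ edges in $G_j$, test whether $\operatorname{dist}(p,p')\le4\Delta_j$. On a hit, add the edge and take its snapshots. This is an event on $(p,p')$.
> 2. *Refresh.* If a snapshot of an edge $\{p,p'\}$ of $G_j$ has a running count more than $\gamma_j$ below its noisy initial size, replace both snapshots of that edge. This is an event on $(p,p')$.
> 3. *Descend.* Set $p_0=0$. For $j=1,\dots,J$:
>    - The *candidates* are the vertices within $h$ edges of $p_{j-1}$ in $G_j$. For each candidate $p$, estimate $\operatorname{dist}(q,p)-\operatorname{dist}(q,p_{j-1})$ by adding the edge estimates along a shortest path. Let $p_j$ minimize the estimate.
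>    - Test whether $\operatorname{dist}(q,p_j)\ge3\Delta_j/4$. On a hit, *insert $q$ at level $j$* by adding it to $V_j,\dots,V_J$. This is an event on $(q,p_j)$.
> 4. *Answer.* Concatenate the paths from $p_0$ to $p_J$. For each edge traversed from $p$ to $p'$, take the running count for $Y_{p',p}$ minus that for $Y_{p,p'}$. Output the sum.
>
> After any event, charge one unit to each active row on which its two queries differ. Evict the rows whose total charge has reached $\lambda$, update the running counts, and restart from Step 1.

**Lemma 4.2.** *There is a choice of $\lambda=\tilde O(\kappa)$ such that, if (1) holds and the execution is typical, then on an input of $m\le n$ rows:*

1. *each answer is within $2\Delta_*+2Jh\tau'$ of $q(Y)$, where $Y$ is the active set when the answer is given;*
2. *at most $m/(2u)$ rows are ever evicted.*

*Proof.* The active set is fixed during a pass through Figure 2, because any event ends the pass. Whenever the descent gets past level $j$,
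$$\operatorname{dist}(q,p_j)\le3\Delta_j/4+\tau\le\Delta_j.\tag{3}$$
The bound $\operatorname{dist}(q,p_0)\le\Delta_0$ is trivial.

The endpoints of a new edge of $G_j$ are at distance at most $4\Delta_j+\tau\le5\Delta_j$, and distances never increase. So all snapshots satisfy the size hypothesis of Lemma 3.2.

**Claim 4.3.** *Whenever the descent selects $p_j$, we have $\operatorname{dist}(q,p_j)\le3\Delta_j$. If $q$ is then inserted at level $j$, it is at distance at least $\Delta_j/4$ from every previous member of $V_j$.*

*Proof.* Rows never become active again. So for any edge, the current set $Y_{p,p'}$ is exactly the active part of the corresponding snapshot. Step 2 produced no event, so at most $\gamma_j+2\tau'$ rows of that snapshot have been evicted. Each term on the right of (2) is therefore estimated with error at most
$$2\gamma_j+2(\gamma_j+2\tau')+\tau'\le6\gamma_j.$$
A path estimate has error at most $12h\gamma_j=\Delta_j/8$. It follows that every candidate $p$ satisfies
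$$\operatorname{dist}(q,p_j)\le\operatorname{dist}(q,p)+\Delta_j/4.$$
Taking $p=p_{j-1}$ and using (3) proves the first assertion.

Now suppose that some $p\in V_j$ has $\operatorname{dist}(q,p)<\Delta_j/4$. Then $\operatorname{dist}(p,p_{j-1})\le9\Delta_j/4\le4\Delta_j-\tau$. Step 1 produced no event, so $p$ must be a candidate. Hence $\operatorname{dist}(q,p_j)<\Delta_j/2$, and the insertion test has no hit. ∎

Let $I_j$ be the number of insertions at level $j$. By Claim 4.3, these queries and $0$ are pairwise at least $\Delta_j/4$ apart on the original $m$ rows. Lemma 2.1 gives $I_j\le\min\{k,\tilde O((m/\Delta_j)^d)\}$.

Put $y=m/\Delta_j$. We have $\min\{k,y^d\}\le k^{1-1/d}y$. If instead the second term defines $\kappa$, then $y^{d-1}\le(\varepsilon n/\sqrt\kappa)^{d-1}=\kappa$. In either case,
$$I_j\le w\,m/\Delta_j\qquad\text{for some }w=\tilde O(\kappa)\text{ that does not depend on }\Delta_*.\tag{4}$$
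Summing over the levels up to $j$ gives $|V_j|-1\le\min\{k,\,2wm/\Delta_j\}$.

**Claim 4.4.** *The graph $G_j$ has at most $2(|V_j|-1)$ edges, and each edge is refreshed at most $960h$ times.*

*Proof.* The rule for adding edges excludes cycles of length at most $h$. In a subgraph of minimum degree $3$, a ball of radius $h/2$ would therefore have more than $2^{h/2}\ge k+1$ vertices, which is impossible. So we can repeatedly delete a vertex of degree at most $2$, which proves the first bound.

Before each refresh of an edge, at least $\gamma_j-2\tau'\ge\gamma_j/2$ rows on which its endpoints differ have been evicted since its last snapshots. There were at most $5\Delta_j$ such rows when the edge was created. So there are at most $10\Delta_j/\gamma_j=960h$ refreshes. ∎

These bounds hold at every point of the execution. Level $j$ has at most $3k+1920hk$ events, so the limit $T$ is never reached and every query is answered.

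The exact differences $|Y_{p',p}|-|Y_{p,p'}|$ along the final path telescope to $p_J(Y)$. The path has at most $Jh$ edges, and $|q(Y)-p_J(Y)|\le\Delta_J$ by (3). This proves the first part of the lemma.

By (4) and Claim 4.4, level $j$ also has at most $4000hwm/\Delta_j$ events. Each charges at most $5\Delta_j$ rows, where for insertions we use Claim 4.3. The total charge is at most $20000Jhwm$. Every evicted row carries charge $\lambda$, so the choice $\lambda=\lceil40000\,uhw\log_2n\rceil$ proves the second part. ∎

### 4.2 Counting the Evicted Rows

*Proof of Theorem 4.1.* We use layers $0,1,\dots,\lfloor\log_2n\rfloor$. All rows enter layer $0$ at time $1$. A row evicted from a layer while query $t$ is being answered enters the next layer at time $t$. Rows evicted from the last layer are discarded. For each query we process the layers in increasing order.

The algorithm of Section 4.1 accepts no new rows, so we use the logarithmic method of Bentley and Saxe [BS80]. At time $t$, the binary expansion of $t$ partitions $\{1,\dots,t\}$ into at most $u$ dyadic intervals. Each layer has one copy of the algorithm per interval. This copy holds the rows that entered the layer during that interval and are still in the layer.

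Exactly one interval is new at time $t$. We discard the copies for the intervals it replaces, and start a fresh copy on their active rows and the new arrivals. Charges in a fresh copy start at zero. All current copies then receive query $t$, and we output the sum of their answers over all layers.

**Privacy.** Fix adjacent datasets that differ by a row $z$, and fix any history. The charges, evictions and snapshot memberships of a row depend only on that row and the history. Thus every row other than $z$ is treated identically on the two datasets. Every step has sensitivity at most $1$, and only steps that read $z$ can be relevant.

Consider one copy that contains $z$. A relevant hit in a link test or an insertion test charges $z$. So does placing $z$ in a snapshot. Hence there are at most $\lambda$ such hits and at most $\lambda$ such snapshots. Each of those snapshots contributes $\tilde O(1)$ relevant hits through its coarse counter and running count, including any that occur after $z$ is evicted.

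Within a layer, the length of the interval containing $z$'s entry time at least doubles whenever its copy changes. So $z$ belongs to at most $u$ copies per layer. The total number of relevant hits is at most some $\Lambda=\tilde O(\kappa)$, whether or not the execution is typical. Lemma 2.2 gives privacy with
$$\sigma=12\sqrt\Lambda\,\ln(e/\delta)/\varepsilon=\tilde O(\sqrt\kappa/\varepsilon).$$

**Parameters.** The limits on events and list sizes bound the number of interior point algorithms by some $N_1=\tilde O(k^{O(1)})$. They bound the number of steps by some $N_2=\tilde O(k^{O(1)})$. Set $\beta'=\beta/(2N_1)$ and $\tau=\sigma\ln(4N_2/\beta)$. The failure bound of Lemma 3.1 holds conditionally on the history before a copy starts. By a union bound, the execution is typical with probability at least $1-\beta$.

The bounds $\Lambda,N_1,N_2,C_1$ use only $J\le\log_2n$ and the ratio $M/\gamma=480h$, so they do not depend on $\Delta_*$. We may therefore choose $\Delta_*=\tilde O(\sqrt\kappa/\varepsilon)$ last, large enough to satisfy (1).

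**Accuracy.** Consider a typical execution, and let $n_\ell$ rows ever enter layer $\ell$. The inputs of all copies in that layer have total size at most $un_\ell$. By Lemma 4.2, $n_{\ell+1}\le n_\ell/2$, so no row leaves the last layer. Each row is therefore counted by exactly one copy for each query. The output is a sum of $\tilde O(1)$ answers, each with error $\tilde O(\sqrt\kappa/\varepsilon)$. ∎

**Remark 4.5.** The polynomial part of the error enters only through (4). Suppose we are promised that the $k$ queries can be listed in some unknown order along which each point of $X$ changes value at most $c\ge1$ times. Then $I_j\Delta_j/4\le(c+1)m$, and the same proof gives error $\tilde O(\sqrt c/\varepsilon)$.

### 4.3 Lower Bounds for Offline Queries

The second part of Theorem 1.2 follows from known discrepancy bounds by the reconstruction method of [MN12]. We include the argument because it must use only $k$ queries.

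**Proposition 4.6.** *Fix $d\ge2$ and let $n\ge k$. Any $(1,1/10)$-differentially private algorithm that answers $k$ offline halfspace queries in $\mathbb R^d$ with error $E$, with probability $99/100$, has $E=\Omega(k^{1/2-1/(2d)}/\log^{5/2}k)$.*

*Proof.* Some set of $k$ points has discrepancy $\Omega(k^{1/2-1/(2d)})$ with respect to halfspaces [Ale90]. Its incidence matrix has $k^{O(1)}$ distinct rows. By Matoušek's determinant theorem [Mat13], the discrepancy is at most $O(\log^{3/2}k)\,|\det B|^{1/r}$ for some $r\times r$ submatrix $B$. Here $r\le k$, and the hereditary discrepancy $H$ of $B$ is at least $|\det B|^{1/r}/2$ [LSV86].

Suppose every nonempty set $U$ of columns admits a vector $\chi\in\{0,\pm1\}^U$ with at least $|U|/10$ nonzero entries and $\|B\chi\|_\infty\le2E$. Repeatedly coloring the remaining columns gives $H=O(E\log k)$, as required.

Otherwise take a set $U$ with no such vector. Let the dataset be a uniformly random subset of $U$, and ask the queries given by the rows of $B$. When the answers are accurate, any subset consistent with them differs from the dataset in fewer than $|U|/10$ places. This recovers an expected fraction of at least $0.89$ of the membership bits. Privacy allows at most $(e+0.1)/(e+1)<0.76$, a contradiction. ∎

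*Proof of Corollary 1.3.* If $Q$ has finite VC dimension, Sauer's lemma supplies a shatter exponent. The two bounds of Theorem 4.1 then give the first alternative.

Otherwise the dual VC dimension is also infinite [Ass83]. So for every $k$ there are $k$ queries on which rows realize all $2^k$ patterns. These are $k$ one-way marginals, which require $\tilde\Omega(\sqrt k)$ rows under $(O(1),o(1/n))$-differential privacy [BUV14]. ∎

## 5 A Separation for One Family of Real-Valued Queries

In this section datasets have exactly $n$ rows, adjacent datasets differ by replacing a row, and answers are averages. An algorithm is *accurate* if, with probability $99/100$, all its answers have error at most $1/100$.

Fix an even integer $p\ge8$, and let $X=[0,1]^{\mathbb N}$. For $r\ge0$ and $t\in[0,1]^r$, define
$$F_t(y)=\sum_{l\le r}(y_l-t_l)^p,\qquad q_t(y)=y_{r+1}\cdot\max\{0,\,1-F_t(y)\}.$$
Let $Q_p$ be the family of all these queries. Theorem 1.4 follows from the next two propositions by taking $p$ large.

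### 5.1 Answering Offline Queries

**Proposition 5.1.** *There is an accurate $(1,0)$-differentially private algorithm for $k$ offline queries from $Q_p$ with $n=O_p(\log^3k)$.*

*Proof.* Fix the queries. We show that the values of any $y\in X$ on all of them can be described, to any constant precision, with $O(\log^2k)$ bits.

If no query has $F_t(y)<1$, all the values are zero. Otherwise record a longest such $t^*$, of length $r^*$. All longer queries have value zero. Put $v=(y_l-t^*_l)_{l\le r^*}$, so that $\|v\|_p<1$.

Only $O(1)$ coordinates of $v$ exceed a given constant in absolute value. Record the position and approximate value of each such coordinate that some query uses as its factor $y_{r+1}$. Also record $y_{r^*+1}$ approximately. This describes all the remaining factors $y_{r+1}$ with $O(\log k)$ bits.

For a query $t$ of length $r\le r^*$, let $g$ equal $t^*-t$ on the first $r$ coordinates and zero afterwards. If $\|g\|_p\ge2$, then $q_t(y)=0$. Otherwise, taking powers coordinatewise,
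$$F_t(y)=\|g\|_p^p+\sum_{l\le r}v_l^p+\sum_{a=1}^{p-1}\binom pa\langle v^a,g^{p-a}\rangle.$$
The first term is known. The second is monotone in $r$ and lies in $[0,1]$, so $O(\log k)$ bits describe it for all the queries.

In the last sum, $v^a$ lies in the unit ball of $\ell_{p/a}$, and $g^{p-a}$ has bounded norm in the dual space $\ell_{p/(p-a)}$. For $1<s<\infty$, a randomly signed sum of $m$ bounded vectors in $\ell_s$ has expected norm $O(m^{\max\{1/2,1/s\}})=o(m)$. Hence this class of linear functions has bounded fat-shattering dimension at every constant scale. Such a class has a cover of size $2^{O(\log^2k)}$, in the maximum norm, on any $k$ points [ABCH97]. This completes the description.

Replace each row by its described vector of values, clipped to $[0,1]$. By sampling, some multiset of $O(\log k)$ such vectors approximates all $k$ averages. There are $2^{O(\log^3k)}$ such multisets, and we select one with the exponential mechanism, as in [BLR08]. ∎

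### 5.2 A Lower Bound for Online Queries

We follow the online fingerprinting strategy of [BSU17], with the score function of a location family in place of biased bits.

**Proposition 5.2.** *For a suitable $k=O_p(n^{2p/(p-2)})$ and all large $n$, no $(1,n^{-3})$-differentially private algorithm is accurate for $k$ online queries from $Q_p$.*

*Proof.* Let $k=\lceil Cn^{2p/(p-2)}\rceil$ and $\eta=(100k)^{-1/p}$. Draw $\mu_1,\dots,\mu_k$ independently and uniformly from $[1/4,3/4]$. Draw the $\xi_{ij}$ independently with density $f(x)=\cos^2(\pi x/2)$ on $[-1,1]$. Row $i$ has coordinates $\mu_j+\eta\xi_{ij}$ for $j\le k$, followed by zeros. The $j$th query is indexed by $t=(\mu_1,\dots,\mu_{j-1})$.

Every row has $F_t\le k\eta^p=1/100$, so the $j$th true answer is within $\eta+0.01$ of $\mu_j$. Let $a_j$ be the algorithm's answer, clipped to $[0,1]$, and let $G_j(\mu)=\mathbb E[a_j\mid\mu_j=\mu]$. For large $n$, accuracy gives $|G_j(\mu)-\mu|\le\eta+0.03\le1/8$.

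The scores $s_{ij}=-f'(\xi_{ij})/(\eta f(\xi_{ij}))$ are independent, with mean zero and variance $\pi^2/\eta^2$. The first $j$ queries do not involve $\mu_j$, so $a_j$ depends on $\mu_j$ only through column $j$ of the data. Differentiating the density of that column gives
$$\mathbb E\Big[a_j\sum_is_{ij}\Big]=\mathbb E[G_j'(\mu_j)]=2\big(G_j(3/4)-G_j(1/4)\big)\ge\frac12.$$
Thus for some row $i$, the variable $Z=\sum_ja_js_{ij}$ has $\mathbb E[Z]\ge k/(2n)$. Also $\|Z\|_2\le\pi k/\eta$.

Define $Z'$ with the same scores, but with the answers obtained after replacing row $i$ by a fixed row. These answers are independent of the scores of row $i$, so $\mathbb E|Z'|\le\pi\sqrt k/\eta$.

Given the means and the rows, the query sequence is fixed. Privacy therefore yields $\Pr[|Z|>x]\le e\Pr[|Z'|>x]+\delta$, where $\delta=n^{-3}$. Integrate this up to $\|Z\|_2/\sqrt\delta$, and use Chebyshev's inequality beyond that point. We obtain
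$$\frac k{2n}\le\frac{e\pi\sqrt k}\eta+\frac{2\pi k\sqrt\delta}\eta.$$
Since $\eta=\Omega(n^{-1/3})$, the last term is $o(k/n)$. Hence $\eta\sqrt k\le4e\pi n$ for large $n$. But $\eta\sqrt k\ge100^{-1/p}C^{1/2-1/p}n$, which is a contradiction for large $C$. ∎

## A The Charging Lemma

*Proof of Lemma 2.2.* Fix a deterministic adversary and an ordered pair of adjacent datasets. Put $a=\ln(e/\delta)/\varepsilon\ge1$ and $c=128a^2/\sigma^2$. Then $c\le1/\Lambda$ and $a/\sigma\le1/12$.

Condition on the history before a relevant step. Let $P,P'$ be the laws of its outcome on the two datasets, and let $r=dP/dP'$. Then $e^{-1/\sigma}\le r\le e^{1/\sigma}$, so $|r-1|\le2/\sigma$.

We claim that some outcome $o$ satisfies $P'(\text{not }o)\le2P'(\text{hit})$. For a noisy count this is trivial, and for a test we take the negative outcome. For a comparison, assume by symmetry that $g\ge0$ on the second dataset, and take $o=$ "right". Then
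$$P'(\text{left})=\tfrac12e^{-g/\sigma-1}\le\tfrac12e^{-g/\sigma}(1-e^{-1})\le P'(\text{tie}).$$

Since $\mathbb E_{P'}[r-1]=0$, we have $P'(o)\,|r(o)-1|\le(2/\sigma)P'(\text{not }o)$. Treating $o$ and the other outcomes separately gives
$$\mathbb E_{P'}[(r-1)^2]\le\frac8{\sigma^2}P'(\text{not }o)\le\frac{16}{\sigma^2}P'(\text{hit}).$$
By Taylor's theorem, $r^{a+1}\le1+(a+1)(r-1)+2a^2(r-1)^2$. Hence $\mathbb E_{P'}[r^{a+1}]\le1+(c/4)P'(\text{hit})$. Also $r^{a+1}\ge1/2$ and $1-e^{-c}\ge c/2$, so
$$\mathbb E_P\big[r^ae^{-c\mathbf 1[\text{hit}]}\big]=\mathbb E_{P'}\big[r^{a+1}e^{-c\mathbf 1[\text{hit}]}\big]\le1.$$

Irrelevant steps and coin tosses have likelihood ratio $1$. Let $R$ be the likelihood ratio of the whole history. Applying the last inequality step by step gives $\mathbb E[R^a]\le e^{c\Lambda}\le e$ on the first dataset. By Markov's inequality, $R>e^\varepsilon$ with probability at most $e^{1-a\varepsilon}=\delta$. This implies $(\varepsilon,\delta)$-differential privacy. ∎
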